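# No Holomorphic Krylov Filter Makes Time-Limited IRKA Exact for All Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Limited Time Iterative Rational Krylov Algorithm (LT-IRKA) projects onto vectors $f_j(A)B$, where the functions $f_j$ are determined by the current reduced model. Its fixed points are in general only near optimal. This paper asks whether other functions would make it exact, as resolvents do on the infinite horizon, and shows that they would not. Fix a finite horizon $\tau$ and a real single-input single-output (SISO) model with $r$ simple poles. Take any right and left functions, holomorphic near these poles, for which the projection of the model itself is defined. We prove that some system of order at most $3r+4$ has this model as its unique global $H_2(\tau)$ optimum but is projected to a different model. If the functions are meromorphic in the whole plane, then on suitable systems arbitrarily close to the model the projection error exceeds the optimal error by a factor bounded away from one, uniformly in the functions. For LT-IRKA this factor can be arbitrarily large. Finally, a SISO model with simple poles that satisfies the optimality conditions on $[0,\tau]$ is a fixed point of LT-IRKA if and only if it also satisfies them on $[0,2\tau]$.

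## 1. Introduction

Detailed linear models of physical processes are often too large for repeated simulation or controller design. Model order reduction replaces them by small models with similar input-output behaviour. Most large scale techniques, including balanced truncation (Moore, 1981) and rational Krylov methods, do so by Petrov-Galerkin projection.

For the $H_2$ norm on the infinite horizon, optimal models interpolate the transfer function at their own reflected poles (Meier & Luenberger, 1967). Projection onto resolvent vectors produces exactly this interpolation. Hence every optimal model with simple poles is a fixed point of the Iterative Rational Krylov Algorithm (IRKA) whenever the projection is defined (Gugercin, Antoulas & Beattie, 2008).

Reduction over a finite interval $[0,\tau]$ goes back to Gawronski and Juang (1990). Optimality conditions for the $H_2(\tau)$ norm were derived by Goyal and Redmann (2019) and by Sinani and Gugercin (2019). They can be met by descent methods (Sinani & Gugercin, 2019; Das, Krishnaswamy & Majhi, 2022), and Dózsa, Angino, Krause and Voigt (2026) give iterations for such conditions in general reproducing kernel Hilbert spaces. The direct analogues of IRKA are the Sylvester equation iteration of Goyal and Redmann (2019) and LT-IRKA (Das, Krishnaswamy & Majhi, 2021), which use the same subspaces. Both papers compute the residuals that remain in the optimality conditions.

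The closest earlier work is Zulfiqar, Sreeram and Du (2021), who attribute these residuals to an inherent limitation of oblique projection. The argument in their Section 4.1 takes the subspaces from the limited cross Gramians and exhibits a remainder term that is nonzero in general. It does not address other subspaces. Projection alone cannot be the obstruction, since every strictly proper SISO transfer function of lower degree is some projection of the given one (Gallivan, Vandendorpe & Van Dooren, 2003).

LT-IRKA suggests a precise question. It arises from IRKA by replacing the function $1/(\sigma-x)$ of the state matrix by $(1-e^{(x-\sigma)\tau})/(\sigma-x)$. *Is this merely the wrong function?* We allow arbitrary holomorphic functions, called filters. They may differ on the two sides and may depend in any way on $\tau$ and on the reduced poles and residues. For real SISO systems and reduced models with simple poles, at every order and every finite horizon, we prove the following.

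1. No such choice makes a given model a fixed point for all systems of which it is the global optimum (Theorem 4.2).
2. Filters meromorphic in the plane fail already at first order in the optimal error. In the worst case they lose a factor at least $\kappa>1$, where $\kappa$ depends only on $\tau$ and the reduced poles (Theorem 4.3).
3. A model satisfying the optimality conditions on $[0,\tau]$ is a fixed point of LT-IRKA exactly when it also satisfies them on $[0,2\tau]$ (Theorem 5.1).

Section 2 fixes the notation. Section 3 attaches a polynomial of degree $2r$ to the optimality conditions and proves that it is irreducible. Section 4 derives the two impossibility theorems and a frequency-limited counterpart of the first. Section 5 treats LT-IRKA, Section 6 gives closed-form examples, and Section 7 concludes.

## 2. Preliminaries

Consider a real SISO system $\Sigma=(A,B,C)$ with impulse response $g(t)=Ce^{At}B$ and transfer function $G$. Throughout, we fix $0<\tau<\infty$ and a real model $\hat\Sigma=(\hat A,\hat B,\hat C)$ of order $r\ge1$, with transfer function $\hat G$ and impulse response

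$$\hat g(t)=\sum_{i=1}^r\phi_ie^{\lambda_it},\qquad \phi_i\neq0,\quad \lambda_i\text{ distinct}.\tag{1}$$

Stability is not assumed. Write $\Lambda=\{\lambda_1,\dots,\lambda_r\}$ and $q(s)=\prod_i(s-\lambda_i)$. The $H_2(\tau)$ norm $\|\cdot\|$ is the norm of $L^2(0,\tau)$.

**Optimality conditions.** Let $G_\tau(s)=\int_0^\tau g(t)e^{-st}dt$. If $\hat g$ locally minimizes $\|g-\hat g\|$, then

$$G_\tau(-\lambda_i)=\hat G_\tau(-\lambda_i),\qquad G_\tau'(-\lambda_i)=\hat G_\tau'(-\lambda_i),\qquad i=1,\dots,r\tag{2}$$

(Sinani & Gugercin, 2019; Das et al., 2021). Equivalently, $g-\hat g$ is orthogonal to the complex space

$$\mathcal T=\operatorname{span}\{e^{\lambda_it},\,te^{\lambda_it}:1\le i\le r\},$$

which is closed under conjugation. When (2) holds we call $\hat\Sigma$ *stationary on $[0,\tau]$*.

**Filtered Krylov projection.** Let $\Omega\supset\Lambda$ be open and symmetric about the real axis. It may be small and disconnected. A *filter pair* consists of two holomorphic maps $f,h:\Omega\to\mathbb C^r$. If the spectrum of $A$ lies in $\Omega$, set

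$$V=[f_1(A)B,\dots,f_r(A)B],\qquad W=[h_1(A^T)C^T,\dots,h_r(A^T)C^T].$$

The projection is *defined* if $W^TV$ is invertible. Its transfer function is then

$$G_{f,h}(s)=CV(sW^TV-W^TAV)^{-1}W^TB.\tag{3}$$

IRKA uses $f_j=h_j=1/(x+\lambda_j)$, and LT-IRKA uses

$$f_j(x)=h_j(x)=\int_0^\tau e^{(x+\lambda_j)t}dt.\tag{4}$$

An iteration of this type assigns a filter pair to each reduced transfer function. The model $\hat\Sigma$ is a *fixed point* if the projection with its pair is defined and $G_{f,h}=\hat G$.

A pair is *admissible* if the matrices $[f_j(\lambda_i)]$ and $[h_j(\lambda_i)]$ are invertible. This says exactly that the projection is defined for $\Sigma=\hat\Sigma$, so any other pair fails already on that system. Changes of basis do not affect (3). We may therefore *normalize* an admissible pair so that $f_j(\lambda_i)=h_j(\lambda_i)=\delta_{ij}$.

**Measures.** A *measure* means a finitely supported complex measure $\nu$ on $\Omega$. We write $\nu[u]=\int u\,d\nu$ and $e_\nu(t)=\int e^{xt}d\nu(x)$, and call $\nu$ *real* if $e_\nu$ is real. Put

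$$\mathcal N=\{\nu:\ e_\nu\perp\mathcal T\}.$$

Each element of $\mathcal N$ is $\nu_1+\mathrm i\nu_2$ with real $\nu_1,\nu_2\in\mathcal N$. For real $\nu$ and real $\epsilon$, let $\Sigma_\epsilon$ be a minimal realization of

$$g_\epsilon=\hat g+\epsilon e_\nu .$$

We also use the following fact from linear algebra.

**(F)** Every linear functional on a finite dimensional space of functions on a set is a finite combination of evaluations at points of that set.

## 3. Structure of the $H_2(\tau)$ optimality conditions

We first obtain systems whose global optimum is known.

**Proposition 3.1.** *Let $e\in L^2(0,\tau)$ be real and orthogonal to $\mathcal T$. For all small real $\epsilon$, $\hat g$ is the unique minimizer of $\|\hat g+\epsilon e-u\|$ over the impulse responses $u$ of all real systems of order at most $r$.*

*Proof.* Suppose $\|\hat g+\epsilon e-u\|\le|\epsilon|\|e\|$. Then $\|u-\hat g\|\le2|\epsilon|\|e\|$.

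Choose a narrow bump $\chi\in C_c^\infty(0,\tau)$ such that all $\chi_i=\int\chi e^{\lambda_it}dt$ are nonzero. The functionals

$$m_j(u)=\int u^{(j)}\chi\,dt=(-1)^j\int u\chi^{(j)}dt$$

are continuous on $L^2$. Since $m_j(\hat g)=\sum_i\phi_i\chi_i\lambda_i^j$, the Hankel matrix $[m_{j+k}(\hat g)]_{j,k=0}^{r-1}$ is invertible.

The function $u$ is annihilated by a monic polynomial of degree $r$ in $d/dt$, whose coefficients solve the Hankel system formed from the $m_j(u)$. This polynomial therefore tends to $q$ as $\epsilon\to0$, uniformly in $u$. So $u$ has $r$ simple exponents close to the $\lambda_i$. By invertibility of their Gram matrix, its residues are close to the $\phi_i$.

Let $\delta\in\mathbb C^{2r}$ be the change in poles and residues. Then $u-\hat g=J\delta+O(|\delta|^2)$, where $J$ is injective with range $\mathcal T$. Since $e\perp\mathcal T$,

$$0\ge\|u-\hat g\|^2-2\epsilon\langle e,u-\hat g\rangle\ge(c_1-c_2|\epsilon|)|\delta|^2$$

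with $c_1>0$. Hence $\delta=0$ for small $\epsilon$. ∎

**The optimality polynomial.** Put $\theta(x)=e^{\tau x}$ and

$$\mathcal U=\Big\{x\mapsto\int_0^\tau w(t)e^{xt}dt:\ w\in\mathcal T\Big\}.$$

A measure lies in $\mathcal N$ exactly when it annihilates $\mathcal U$. Let $\Pi$ be the orthogonal projector onto $\mathcal T$, and define $\alpha_i,\beta_i\in\mathcal U$ by

$$\Pi e^{xt}=\sum_i\big(\alpha_i(x)+\beta_i(x)t\big)e^{\lambda_it}.$$

We need three properties.

**(U1)** The functions $\alpha_i,\beta_i$ form the basis of $\mathcal U$ dual to the functionals $u(\lambda_i),u'(\lambda_i)$. This holds because $\Pi$ fixes $e^{\lambda_it}$ and $te^{\lambda_it}$.

**(U2)** Integration by parts gives $x\,\mathcal U\subset\mathcal U+\operatorname{span}\{1,\theta\}$. For a column $\mathbf u$ of basis functions this reads $(xI-M)\mathbf u=\mathbf c_0+\mathbf c_1\theta$, with $M,\mathbf c_0,\mathbf c_1$ constant. So every element of $\mathcal U$ has the form $u+v\theta$ with $u,v$ strictly proper rational functions.

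**(U3)** The function $\theta$ is transcendental over $\mathbb C(x)$, and $\mathcal U$ contains no nonzero rational function. The second claim holds because elements of $\mathcal U$ are entire and tend to zero as $x\to-\infty$.

By (U1), Hermite interpolation at $\Lambda$ from the space $\mathcal U$ is a well defined operator $\mathsf I$. For $s\notin\Lambda$, the interpolant of $1/(s-x)$ is

$$p_s(x)=\sum_i\left(\frac{\alpha_i(x)}{s-\lambda_i}+\frac{\beta_i(x)}{(s-\lambda_i)^2}\right).$$

Define

$$N(s,x)=q(s)^2\big[1-(s-x)p_s(x)\big],\qquad F_0=1-\mathsf I1,\qquad F_1=\theta-\mathsf I\theta .$$

Then $N$ is a polynomial in $s$ of degree at most $2r$, and its coefficient of $s^{2r}$ is $F_0$. Direct substitution gives

$$N(x,x)=q(x)^2,\qquad N(\lambda_i,x)=q'(\lambda_i)^2(x-\lambda_i)\beta_i(x).\tag{5}$$

The next proposition separates the variables in $N$, in the manner of a Christoffel-Darboux formula.

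**Proposition 3.2.** *We have $F_0\not\equiv0$. With $\Phi=F_1/F_0$ and $K=\mathbb C(x,\theta)$, the following hold.*

1. *$K=\mathbb C(x,\Phi)$. In particular, $x$ and $\Phi$ are algebraically independent.*
2. *$N=F_0\Delta$ with $\Delta(s)=N_0(s)+\Phi N_1(s)$. Here $N_0,N_1\in\mathbb C[s]$ are coprime, $N_0$ is monic of degree $2r$, and $\deg N_1<2r$.*
3. *$\Delta$ is irreducible in $K[s]$, and each $\Delta(\lambda_i)$ is a nonzero element of $K$.*

*Proof.* By (U2), each coefficient of $N$ has the form $u+c_0+c_1\theta$ with $u\in\mathcal U$. It has double zeros on $\Lambda$, so it is unchanged by subtracting its interpolant. It therefore equals $c_0F_0+c_1F_1$. Thus

$$N(s,x)=N_0(s)F_0(x)+N_1(s)F_1(x)\tag{6}$$

with polynomials $N_0,N_1$.

By (5) and (6), the $\mathbb C(x)$-span of $F_0,F_1$ contains $1$ and the non-rational function $\beta_1$. Hence $F_0,F_1$ is a basis of $\mathbb C(x)+\mathbb C(x)\theta$. So $\Phi$ is an invertible fractional linear function of $\theta$ over $\mathbb C(x)$, which proves part 1.

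The degree statements follow from the coefficient of $s^{2r}$. A common zero $s_0$ of $N_0,N_1$ would give $N(s_0,\cdot)\equiv0$. For $s_0\in\Lambda$ this contradicts (5). Otherwise it gives $1/(s_0-x)=p_{s_0}\in\mathcal U$, contradicting (U3). This proves part 2.

The polynomial $\Delta$ has degree one in $\Phi$ with coprime coefficients, so it is irreducible in $\mathbb C[x,\Phi,s]$. Gauss's lemma and (5) give part 3. ∎

The next proof uses an idea from the factorization theory of meromorphic functions: a function that takes each value multiply only finitely often has few left factors (compare Ozawa, 1975).

**Proposition 3.3.** *The polynomial $\Delta$ is irreducible over the field of all meromorphic functions on $\mathbb C$.*

*Proof.* Let $F=c_0F_0+c_1F_1$ with $(c_0,c_1)\ne(0,0)$. Then $F=u+v\theta$ is a nonzero entire function, with $u,v$ rational and bounded at infinity. If one of $u,v$ were zero, the other would be entire and hence constant. Then $F(\lambda_1)=0$ would force $F=0$. So both are nonzero.

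The function $\rho=-v\theta/u$ is transcendental and has finitely many zeros and poles. By Picard's theorem it takes the value $1$ infinitely often. Since $\rho'/\rho$ is rational and tends to $\tau$ at infinity, only finitely many of these points are multiple. By (5) and (6), the common zeros of $F_0,F_1$ lie in $\Lambda$. We conclude:

**(∗)** $\Phi$ takes each value of the Riemann sphere infinitely often, and only finitely often with multiplicity greater than one.

Let $\psi$ be meromorphic on $\mathbb C$ and algebraic of degree $d$ over $\mathbb C(\Phi)$. Let $\mathcal X$ be the compact Riemann surface of the irreducible relation between $\Phi$ and $\psi$. Then $\Phi=\pi\circ\Psi$, where $\Psi:\mathbb C\to\mathcal X$ is nonconstant and holomorphic, and $\pi$ maps $\mathcal X$ to the sphere with degree $d$.

Suppose $d\ge2$. Then $\pi$ has ramification points, and by (∗) each has finitely many preimages under $\Psi$. There are three cases.

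- If $\mathcal X$ has genus at least two, $\Psi$ lifts to the unit disc and is constant. This is impossible.
- If $\mathcal X$ has genus one, $\Psi$ lifts to a nonconstant entire function, which omits at most one value. Then every point of $\mathcal X$ has infinitely many preimages, a contradiction.
- If $\mathcal X$ has genus zero, $\Psi$ is a transcendental meromorphic function. By Picard's theorem, $\pi$ has at most two ramification points. By the Riemann-Hurwitz formula there are two, both totally ramified. Then $\Phi$ takes their images only finitely often, contradicting (∗).

Hence $\psi\in\mathbb C(\Phi)$. The coefficients of a monic factor of $\Delta$ are algebraic over $\mathbb C(\Phi)$. If they are meromorphic on $\mathbb C$, they therefore lie in $K$, and the factor is trivial by Proposition 3.2. ∎

## 4. Filtered Krylov projection over a restricted time interval

Let $(f,h)$ be a normalized admissible pair. For $s\notin\Lambda$, let $y$ be the vector with entries $1/(s-\lambda_i)$, and put

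$$R_s(x)=1-(s-x)f(x)^Ty,\qquad S_s(x)=1-(s-x)h(x)^Ty,\qquad k_s=\frac{1-R_sS_s}{s-x}.$$

Both $R_s$ and $S_s$ vanish on $\Lambda$. Hence $k_s$ has the same values and first derivatives on $\Lambda$ as $1/(s-x)$, that is,

$$\mathsf Ik_s=p_s.\tag{7}$$

The following is a form of the standard primal-dual error identity.

**Proposition 4.1.** *For a real measure $\nu$ and small $\epsilon$, the projection of $\Sigma_\epsilon$ is defined. Its transfer function is*

$$G^\epsilon_{f,h}(s)=\hat G(s)+\epsilon\,\nu[k_s]+\epsilon^2\,\nu[fS_s]^TM_\epsilon(s)^{-1}\nu[hR_s],\tag{8}$$

*where $M_\epsilon(s)=\operatorname{diag}\big(\phi_i(s-\lambda_i)\big)+\epsilon\,\nu[(s-x)hf^T]$.*

*Proof.* Let $\mu=\sum_i\phi_i\delta_{\lambda_i}+\epsilon\nu$, so that $Cu(A)B=\mu[u]$. The matrix $W^TV=\mu[hf^T]$ is invertible for small $\epsilon$. Formula (3) equals $c^TM^{-1}b$ with $c=\mu[f]$, $b=\mu[h]$ and $M=M_\epsilon(s)$. Now

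$$c^TM^{-1}b=(c^Ty+y^Tb-y^TMy)+(c-M^Ty)^TM^{-1}(b-My).$$

The first bracket is $\mu[k_s]=\hat G(s)+\epsilon\nu[k_s]$. Moreover $b-My=\mu[hR_s]=\epsilon\nu[hR_s]$, and likewise $c-M^Ty=\epsilon\nu[fS_s]$. ∎

**Theorem 4.2.** *Let $\tau<\infty$, let $\hat\Sigma$ be as in (1), and let $(f,h)$ be any admissible filter pair on $\Omega$. There is a real $\nu\in\mathcal N$ such that, for all small real $\epsilon\neq0$:*

1. *$\Sigma_\epsilon$ has order at most $3r+4$, and its poles are simple and lie in $\Omega$;*
2. *$\hat G$ is its unique globally $H_2(\tau)$ optimal approximation of order at most $r$;*
3. *the projection of $\Sigma_\epsilon$ is defined, but $G^\epsilon_{f,h}\ne\hat G$.*

*Proof.* Normalize the pair. The coefficients of $\epsilon$ and $\epsilon^2$ in (8) are

$$D_1(s,\nu)=\nu[k_s],\qquad D_2(s,\nu)=\sum_i\frac{\nu[f_iS_s]\,\nu[h_iR_s]}{\phi_i(s-\lambda_i)}.$$

Suppose both vanish for all $s\notin\Lambda$ and all complex $\nu\in\mathcal N$. Steps 1 to 3 derive a contradiction.

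*Step 1: the filters factor $N$.* By (F), the vanishing of $D_1$ gives $k_s\in\mathcal U$. Then $k_s=p_s$ by (7), and so

$$\big(q(s)R_s\big)\big(q(s)S_s\big)=F_0\,\Delta(s).\tag{9}$$

Each factor on the left is a polynomial in $s$ of degree at most $r$, hence exactly $r$.

*Step 2: the factorization determines the filters.* Since $\Delta$ is irreducible, its discriminant is not identically zero. Choose a disc $\Omega_0\subset\Omega$ on which its roots $z_1(x),\dots,z_{2r}(x)$ are holomorphic and distinct. Inside the field of meromorphic functions on $\Omega_0$, put

$$L=\mathbb C(\Phi,z_1,\dots,z_{2r}).$$

This field is algebraic over $\mathbb C(\Phi)$, so $x$ is transcendental over $L$.

By (9), the two factors are multiples of monic polynomials $P,Q\in L[s]$ of degree $r$ with $PQ=\Delta$. Both factors take the value $q(x)$ at $s=x$. Therefore

$$R_s=\frac{q(x)P(s)}{q(s)P(x)},\qquad S_s=\frac{q(x)Q(s)}{q(s)Q(x)}.$$

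Let $\ell_i$ be the Lagrange polynomials of $\Lambda$. Taking residues at $s=\lambda_i$ gives

$$f_i=\ell_i(x)\frac{P(\lambda_i)}{P(x)},\qquad h_i=\ell_i(x)\frac{Q(\lambda_i)}{Q(x)}.\tag{10}$$

By (5), $P(x)Q(x)=q(x)^2/F_0$. Hence

$$f_iS_s=\frac{F_0\,\ell_i(x)}{q(x)q(s)}P(\lambda_i)Q(s),\qquad h_iR_s=\frac{F_0\,\ell_i(x)}{q(x)q(s)}Q(\lambda_i)P(s).\tag{11}$$

*Step 3: a second factorization gives a test measure.* The field $L(x)$ is the splitting field of the irreducible polynomial $\Delta$ over $K$. So it has an automorphism $\gamma$ that fixes $K$ and sends a root of $P$ to a root of $Q$. The polynomials $\tilde P=\gamma P$ and $\tilde Q=\gamma Q$ are monic and lie in $L[s]$. They satisfy $\tilde P\tilde Q=\Delta$, $\tilde P\ne P$ and $\tilde Q\ne Q$.

Fix $s\notin\Lambda$. Consider the finite dimensional space of holomorphic functions on $\Omega_0$ spanned by $\mathcal U$ and the functions (11). It lies in $L(x)$. For $x_0\in\Omega_0$ outside a discrete set,

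$$u\mapsto(u-\gamma u)(x_0)$$

is a linear functional on this space. It vanishes on $\mathcal U$, because $\mathcal U\subset K$. By (F) it is represented by some $\nu\in\mathcal N$.

We write out $D_2(s,\nu)=0$ for all such $x_0$. The prefactors in (11) are fixed by $\gamma$. After cancelling their common part we obtain, in $L(x)$,

$$\sum_i\ell_i(x)^2\,\frac{\big[P(\lambda_i)Q(s)-\tilde P(\lambda_i)\tilde Q(s)\big]\big[Q(\lambda_i)P(s)-\tilde Q(\lambda_i)\tilde P(s)\big]}{\phi_i(s-\lambda_i)}=0 .$$

The fractions belong to $L$. Since $x$ is transcendental over $L$ and $\ell_i(\lambda_j)=\delta_{ij}$, the elements $\ell_i(x)^2$ are linearly independent over $L$. So each term vanishes.

This holds for all $s\notin\Lambda$. Hence one of the two brackets with $i=1$ is the zero polynomial in $s$. As $P(\lambda_1)Q(\lambda_1)=\Delta(\lambda_1)\neq0$, either $Q$ is proportional to $\tilde Q$ or $P$ is proportional to $\tilde P$. Distinct monic polynomials are not proportional, so we have a contradiction.

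*Step 4: a real system of small order.* We have shown that for some $s$, one of the forms $D_1(s,\cdot)$, $D_2(s,\cdot)$ is nonzero on $\mathcal N$.

By (U1), we can add $r$ points of $\Omega$ to $\Lambda$ so that the $2r$ evaluations form a basis of the dual of $\mathcal U$. Adding their conjugates gives a set $Z$ of at most $3r$ points. Then $\mathcal N$ is spanned by its elements supported on sets $Z\cup\{x_0\}$. Hence it is spanned by its real elements supported on sets $Z\cup\{x_0,\bar x_0\}$.

A nonzero linear or quadratic form is nonzero at a member of a spanning set or at a sum of two members. This gives a real $\nu\in\mathcal N$, supported on $Z$ and at most four further points, for which $D_1(s,\nu)$ or $D_2(s,\nu)$ is nonzero. Part 1 follows. Part 2 is Proposition 3.1, and part 3 follows from (8). ∎

**Remark 1.** If $\hat\Sigma$ is stable, we may shrink $\Omega$ into the left half plane, and then $\Sigma_\epsilon$ is stable. The theorem also covers rules that consult $G_\tau(-\lambda_i)$ and $G_\tau'(-\lambda_i)$ when choosing filters, since by (2) these values are the same for all our test systems. It does not cover subspaces with arbitrary dependence on $\Sigma$.

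Filters built from finitely many matrix products, linear solves and matrix exponentials are meromorphic in the plane. For these the failure is quantitative. Let $g^\epsilon_{f,h}$ denote the impulse response of $G^\epsilon_{f,h}$.

**Theorem 4.3.** *There is a constant $\kappa>1$, depending only on $\tau$ and $\Lambda$, with the following property. For every admissible pair that extends meromorphically to $\mathbb C$, there is a real nonzero $\nu\in\mathcal N$ such that*

$$\lim_{\epsilon\to0}\frac{\|g_\epsilon-g^\epsilon_{f,h}\|}{\min_{\operatorname{order}(u)\le r}\|g_\epsilon-u\|}\ \ge\ \kappa .\tag{12}$$

*The limit is unchanged if $(f,h)$ is replaced by pairs that depend on $\epsilon$ and converge pointwise to $(f,h)$.*

*Proof.* Normalize the pair. Partial fractions give

$$k_s(x)=\sum_i\left(\frac{a_i(x)}{s-\lambda_i}+\frac{b_i(x)}{(s-\lambda_i)^2}\right),\qquad b_i=(x-\lambda_i)f_ih_i,\tag{13}$$

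with $a_i,b_i$ meromorphic on $\mathbb C$. We invert the Laplace transform in (8) along a fixed circle around $\Lambda$. Uniformly on $[0,\tau]$,

$$g^\epsilon_{f,h}=\hat g+\epsilon d_\nu+o(\epsilon),\qquad d_\nu=\sum_i\big(\nu[a_i]+\nu[b_i]t\big)e^{\lambda_it}\in\mathcal T .$$

Only finitely many filter values enter (8), so the same expansion holds for convergent pairs. By Proposition 3.1 and $e_\nu\perp\mathcal T$, the limit in (12) equals

$$\big(1+\|d_\nu\|^2/\|e_\nu\|^2\big)^{1/2}.\tag{14}$$

Suppose that

$$\|d_\nu\|\le\eta\|e_\nu\|\quad\text{for all real }\nu\in\mathcal N.\tag{15}$$

It suffices to rule this out for one $\eta>0$ depending only on $\tau$ and $\Lambda$.

*Step 1: a bound on the whole plane.* The space $\mathcal E=\operatorname{span}\{e^{xt}:x\in\Omega\}$ is dense in $L^2(0,\tau)$. Define a linear map on it by

$$\mathsf De^{xt}=\sum_i\big[(a_i-\alpha_i)(x)+(b_i-\beta_i)(x)\,t\big]e^{\lambda_it}.\tag{16}$$

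For $\nu\in\mathcal N$ we have $\mathsf De_\nu=d_\nu$. Splitting into real and imaginary parts, (15) shows that $\mathsf D$ has norm at most $2\eta$ on $\mathcal E\cap\mathcal T^\perp$.

By density, $\Pi$ has a linear right inverse $\mathsf J:\mathcal T\to\mathcal E$. The decomposition $e=(e-\mathsf J\Pi e)+\mathsf J\Pi e$ shows that $\mathsf D$ is bounded on $\mathcal E$, and that $\mathcal E\cap\mathcal T^\perp$ is dense in $\mathcal T^\perp$. By (7), the functions $a_i-\alpha_i$ and $b_i-\beta_i$ have double zeros on $\Lambda$. So the continuous extension of $\mathsf D$ vanishes on $\mathcal T$, and $\|\mathsf D\|\le2\eta$.

The left side of (16) is now entire in $x$. By analytic continuation, $a_i$ and $b_i$ are entire and

$$|a_i(x)-\alpha_i(x)|+|b_i(x)-\beta_i(x)|\le c\,\eta\,\|e^{xt}\|\qquad(x\in\mathbb C),\tag{17}$$

where $c$ depends only on $\tau$ and $\Lambda$.

*Step 2: irreducibility survives small perturbations.* Remove from $\mathbb C$ the zeros of $F_0$ and of the discriminant of $N(\cdot,x)$. Continuation along loops in the remaining set permutes the roots $z_j$ transitively. Otherwise an orbit would define a proper monic factor of $\Delta$ with single-valued coefficients. These would be meromorphic on $\mathbb C$, because $F_0z_j$ is locally bounded, contrary to Proposition 3.3.

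Fix finitely many loops that generate a transitive group. They depend only on $\tau$ and $\Lambda$. Put

$$\tilde N(s,x)=q(s)^2[1-(s-x)k_s(x)]=\big(q(s)R_s\big)\big(q(s)S_s\big).$$

By (17), we can choose $\eta>0$, depending only on $\tau$ and $\Lambda$, so that every convex combination of $N$ and $\tilde N$ has $2r$ simple roots throughout a compact neighbourhood of the loops. The loops then permute the roots of $\tilde N$ transitively as well.

However, $q(s)R_s$ divided by its leading coefficient is a monic factor of $\tilde N$ of degree $r$ with meromorphic coefficients. Near the loops these coefficients are bounded, being symmetric functions of $r$ of the roots, and so they are holomorphic. The $r$ roots of this factor form an invariant set, a contradiction.

Thus (15) fails for this $\eta$, and we take $\kappa=\sqrt{1+\eta^2}$. ∎

### 4.1. Comparison with the infinite horizon and frequency-limited problems

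For $\tau=\infty$ and stable $\hat\Sigma$, the space $\mathcal U$ is spanned by $(x+\lambda_i)^{-1}$ and $(x+\lambda_i)^{-2}$, so (U3) fails. In that case

$$N(s,x)=q(-s)^2\,q(x)^2/q(-x)^2 .$$

The roots no longer depend on $x$. Taking $P=Q=\prod_i(s+\lambda_i)$ in (10) recovers the subspaces of IRKA.

A finite frequency band behaves like a finite horizon.

**Corollary 4.4.** *Let $0<\omega<\infty$ and let $\Omega$ lie in the open left half plane. For the norm $\big(\int_{-\omega}^{\omega}|G(\mathrm i\xi)|^2d\xi\big)^{1/2}$, with $\mathcal N$ defined by the corresponding inner product, Theorem 4.2 holds with part 2 replaced by: $\hat G$ is a strict local minimizer.*

*Proof.* Replace $e^{xt}$ by $1/(s-x)$ and $\mathcal T$ by its Laplace transform. Then $\mathcal U$ consists of the functions

$$\int_{-\omega}^{\omega}\frac{w(-\mathrm i\xi)}{\mathrm i\xi-x}\,d\xi\quad(w\in\mathcal T),\qquad\text{and we take}\qquad\theta(x)=\int_{-\omega}^{\omega}\frac{d\xi}{\mathrm i\xi-x}.$$

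Property (U1) holds as before, and (U2) follows from $s\,w(s)\in\mathcal T+\mathbb C$. For (U3), $\theta$ is a constant multiple of the logarithm of a fractional linear function. Also, every nonzero element of $\mathcal U$ jumps across the segment $[-\mathrm i\omega,\mathrm i\omega]$ and so is not rational.

Proposition 3.2 and Steps 1 to 4 of Theorem 4.2 use only these properties and closure under conjugation. The last paragraph of the proof of Proposition 3.1 gives strict local minimality. ∎

## 5. Exactness of Limited Time IRKA

No filter pair is exact for all systems, but a given pair may be exact for some. We now identify these systems for the filters (4). They are admissible, since $[f_j(\lambda_i)]$ is a Gram matrix up to a permutation of columns.

**Theorem 5.1.** *Let $\Sigma$ be a real SISO system, and let $\hat\Sigma$, of the form (1), be stationary on $[0,\tau]$. Then $\hat\Sigma$ is a fixed point of LT-IRKA with horizon $\tau$ if and only if it is also stationary on $[0,2\tau]$.*

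*Proof.* Use the filters (4) without normalization, and put $\theta_j=e^{\lambda_j\tau}$. The functions $f_j,f_j'$ span $\mathcal U$, and

$$(x+\lambda_j)f_j=\theta_j\theta-1.\tag{18}$$

Multiply (18) by $f_i$, and multiply its derivative by $f_j$. This gives

$$(x+\lambda_j)f_if_j=\theta_j\theta f_i-f_i,\qquad f_j^2=f_j'+\theta_j\theta(\tau f_j-f_j').$$

For $i\neq j$, exchanging $i$ and $j$ in the first identity and subtracting isolates $f_if_j$. It follows that

$$\mathcal U+\operatorname{span}\{f_if_j,\ xf_if_j\}=\mathcal U+\theta\,\mathcal U.\tag{19}$$

Let $\hat V,\hat W$ be the invertible matrices obtained by applying the filters to $\hat\Sigma$. By stationarity on $[0,\tau]$, the functional $u\mapsto Cu(A)B-\hat Cu(\hat A)\hat B$ annihilates $\mathcal U$. In particular,

$$CV=\hat C\hat V,\qquad W^TB=\hat W^T\hat B.\tag{20}$$

Since $\mathcal T$ is translation invariant, stationarity on $[0,2\tau]$ now means that this functional also annihilates $\theta\,\mathcal U$. By (19), this is equivalent to

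$$W^TV=\hat W^T\hat V,\qquad W^TAV=\hat W^T\hat A\hat V.\tag{21}$$

Equations (20) and (21) imply that $\hat\Sigma$ is a fixed point.

Conversely, let $\hat\Sigma$ be a fixed point. Minimal realizations are similar, so there are invertible matrices $X,Y$ with

$$W^TV=YX,\quad W^TAV=Y\hat AX,\quad W^TB=Y\hat B,\quad CV=\hat CX .$$

By (18), $(A+\lambda_jI)f_j(A)B=\theta_je^{A\tau}B-B$. Multiply by $Y^{-1}W^T$ and subtract the corresponding identity for $\hat\Sigma$. Using (20), the columns $v_j$ of $X-\hat V$ satisfy

$$(\hat A+\lambda_jI)v_j=\theta_jd,\qquad \hat Cv_j=0,\qquad d=Y^{-1}W^Te^{A\tau}B-e^{\hat A\tau}\hat B .$$

Multiplying the first equation by $\hat C\operatorname{adj}(\hat A+\lambda_jI)$ shows that the polynomial $\hat C\operatorname{adj}(\hat A+sI)d$ vanishes on $\Lambda$. Its degree is less than $r$, so it is zero. Observability gives $d=0$.

Now $(\hat A+\lambda_jI)v_j=0$ and $\hat Cv_j=0$, so observability also gives $v_j=0$. Thus $X=\hat V$. The transposed argument, using controllability, gives $Y=\hat W^T$. This proves (21). ∎

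**Corollary 5.2.** *For SISO systems and $\tau<\infty$, the following hold.*

1. *Every $\hat\Sigma$ of the form (1) is both the unique global optimum and an LT-IRKA fixed point for some system with $g\ne\hat g$.*
2. *If $A=A^T$, $C=B^T$ and $G$ has degree greater than $r$, then no LT-IRKA fixed point of the form (1) is stationary on $[0,\tau]$.*
3. *For every $\hat\Sigma$ of the form (1) and every $\Gamma>1$, there is a real $\nu\in\mathcal N$ with the following property. For small $\epsilon\ne0$, LT-IRKA applied to $\Sigma_\epsilon$ converges from all conjugation-closed shift sets near $-\Lambda$. The residuals of its limit in (2) are $O(\epsilon)$, but its error exceeds $\Gamma$ times the optimal error.*

*Proof.* (1) Choose a real $\nu\neq0$ that annihilates the finite dimensional space $\mathcal U+\theta\,\mathcal U$. Apply Proposition 3.1 and Theorem 5.1 to $\Sigma_\epsilon$.

(2) Here $W=V$, and the range of $V$ has a real orthonormal basis. So the poles of a fixed point are real. The nonzero real exponential sum $g-\hat g$ has at most $r$ negative coefficients. By Descartes' rule for exponential sums, it has at most $2r$ real zeros.

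The real elements of $\mathcal T$ form a Chebyshev space of dimension $2r$. Orthogonality to this space on an interval forces at least $2r$ interior zeros. By Theorem 5.1, a stationary fixed point would give $2r$ zeros in each of $(0,\tau)$ and $(\tau,2\tau)$, which is impossible.

(3) After normalization, $f_1=h_1$ is a nonzero element $u+v\theta$ of $\mathcal U$, and $v\ne0$ by (U3). By (13), $|b_1(x)|$ grows like a power of $x$ times $e^{2\tau x}$ as $x\to+\infty$. The bound (17) would give $b_1(x)=O(e^{\tau x})$. Hence (15) fails for every finite $\eta$, and we can choose $\nu$ so that (14) exceeds $\Gamma$.

One step of LT-IRKA on $\Sigma_\epsilon$ maps the current poles to new poles. Near $\Lambda$ and $\epsilon=0$, this map is holomorphic in the poles and in $\epsilon$. At $\epsilon=0$ it is constant, because any defined projection of order $r$ reproduces $\hat\Sigma$. For small $\epsilon$ it is therefore a contraction of a fixed ball around $\Lambda$, and its fixed point tends to $\Lambda$.

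The filters at this fixed point converge to (4). By the last statement of Theorem 4.3, the error ratio tends to (14). The error itself is $O(\epsilon)$, so the residuals are $O(\epsilon)$ by the Cauchy-Schwarz inequality. ∎

**Remark 2.** By part 3, small interpolation residuals alone do not bound the ratio of the achieved error to the optimal error.

## 6. Examples

We take $r=1$, $\tau=1$ and $\hat g=1$, so that all calculations are in closed form. The test systems have a multiple pole at zero, so derivatives at zero replace point evaluations. In the first two examples,

$$g_\epsilon(t)=1+\epsilon(6t^2-6t+1),\qquad \nu[u]=u(0)-6u'(0)+6u''(0).$$

By Proposition 3.1, the optimal model is $\hat g=1$ for small $\epsilon$. Its error is $|\epsilon|/\sqrt5$.

**Example 1: LT-IRKA.** For $f=h=(e^x-1)/x$ we have $\nu[f]=0$, $\nu[f^2]=2$ and $\nu[xf^2]=6$. One step from the optimal model gives

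$$G^\epsilon_{f,h}(s)=\frac1{(1+2\epsilon)s-6\epsilon}.$$

Thus $d_\nu=6t-2$ and $\|d_\nu\|^2=4$. The limit (14) is $\sqrt{21}$.

**Example 2: Branched filters.** Here

$$\alpha_1=\int_0^1(4-6t)e^{xt}dt,\qquad\beta_1=\int_0^1(12t-6)e^{xt}dt,$$

and

$$\Delta(s)=s^2-4s+6+\Phi\,(6-2s),\qquad\Phi=\frac{e^x-\alpha_1-\beta_1}{1-\alpha_1},\qquad\Phi(0)=1 .$$

The roots $z_\pm=2+\Phi\pm\sqrt{\Phi^2-2\Phi-2}$ are holomorphic near zero, with $z_\pm(0)=3\pm\mathrm i\sqrt3$. Formula (10) gives

$$f(x)=\frac{z_+(x)}{z_+(x)-x},\qquad h(x)=\frac{z_-(x)}{z_-(x)-x}.$$

These are resolvents whose shifts vary with $x$. They satisfy (9), so $d_\nu=0$ for every $\nu\in\mathcal N$. Hence Theorem 4.3 would be false without the hypothesis that the filters are meromorphic in the plane.

The second order obstruction of Theorem 4.2 remains. The identities $f+h-fh=\alpha_1$ and $xfh=\beta_1$ give

$$f=1+\Big(\frac14-\frac{\mathrm i\sqrt3}{12}\Big)x+\Big(\frac1{30}-\frac{\mathrm i\sqrt3}{30}\Big)x^2+O(x^3),$$

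and $h$ has the conjugate coefficients. So $\nu[f]=\overline{\nu[h]}=(-1+\mathrm i\sqrt3)/10$, $\nu[fh]=-1/5$ and $\nu[xfh]=0$. Therefore

$$G^\epsilon_{f,h}(s)=\frac1s\left(1+\frac{\epsilon^2}{25-5\epsilon}\right)\ne\frac1s\qquad(\epsilon\neq0\text{ small}).$$

**Example 3: An exact case.** Let

$$g(t)=1+\epsilon\frac{d^2}{dt^2}\big[t^2(t-1)^2(t-2)^2\big].$$

Two integrations by parts show that $g-1$ is orthogonal to $1$ and $t$ on both $[0,1]$ and $[1,2]$. For small $\epsilon\neq0$, the model $\hat g=1$ is therefore the global optimum of this fifth order system. By Theorem 5.1 it is also a fixed point of LT-IRKA.

## 7. Conclusion

For SISO reduced models with simple poles, the inexactness of LT-IRKA cannot be removed by any choice of holomorphic filters determined by the reduced model and the horizon. First order exactness requires the filters to factor the optimality polynomial, which filters meromorphic in the plane cannot do. Branched filters that do factor it still fail at second order. Among stationary models, the fixed points of LT-IRKA are precisely those that remain stationary when the horizon is doubled. Our proof does not give an explicit value of the constant $\kappa$ in Theorem 4.3, and its best value remains open.
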